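# A Short Proof of the Convex Hull Theorem for Integer Variable Upper Bounds with Equal Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the single node flow set with integer variable upper bounds in which all capacities are equal and each integer variable has its own finite or infinite bound. Klabjan and Nemhauser proved that its convex hull is described by the defining constraints and one family of flow cover inequalities. We give a short proof of this theorem by rounding partial sums and summing by parts. Still for equal capacities, the same rounding gives the convex hull when the total flow is bounded from below, a case they left open.

## 1 Introduction

A node whose incoming capacity is bought in whole units is a basic substructure of network design and facility location models, and inequalities valid for it serve as cutting planes for those models. When all units have the same size, a complete linear description is known. Our purpose is to derive it in a few lines.

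Let $N=\{1,\dots,n\}$, let $a$ and $b$ be positive integers, and let each $v_i$ be a positive integer or $\infty$. For a vector $z$ and $C\subseteq N$ we write $z(C)=\sum_{i\in C}z_i$. We consider

$$S=\{(y,x)\in\mathbb R^{2n}_+ : y(N)\le b,\ y\le ax,\ x\le v,\ x \text{ integer}\}$$

and $P=\operatorname{conv}(S)$.

Padberg, Van Roy and Wolsey (1985) obtained the description for binary variables and an equality flow constraint. Atamtürk (2002) treated the case in which every $v_i$ is infinite. The description of $P$ for arbitrary $v$ is Theorem 11 of Klabjan and Nemhauser (2002). Their proof extends that of Padberg, Van Roy and Wolsey. It uses structural results on facets, a bound on the vertices and an auxiliary totally unimodular linear program. It then converts a carefully selected optimal dual solution of that program into a dual solution of the proposed description. Wolsey and Yaman (2021) later described more general constant capacity sets, with inflow and outflow arcs. They characterize the extreme points, build tight extended formulations and project them by Fourier–Motzkin elimination.

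The proof below needs no information about vertices or facets, no total unimodularity, no dual solution and no projection. Its only outside ingredient is that a closed convex set is an intersection of halfspaces. The idea is that the proposed inequalities say $y(C)\le f(x(C))$, where $f$ is a function of one variable that is affine between consecutive integers. For a given objective only one chain of sets $C$ matters. All the sums $x(C)$ along a chain can be rounded at once, and the rounding preserves the mean of $f$.

The tools are classical. The rounding is the systematic sampling of Madow (1949). Bertsimas, Teo and Vohra (1999) use dependent rounding to prove that polyhedra are integral, among them one for uncapacitated lot-sizing. Levi, Lodi and Sviridenko (2008) combine randomly shifted rounding with flow cover inequalities in an approximation algorithm for capacitated lot-sizing. Rounding with a common threshold also underlies the convex extension of $L^\natural$-convex functions; see Murota (2003), and Yu and Küçükyavuz (2025) for applications to mixing sets. Our choice of flows and the summation by parts come from the greedy algorithm of Edmonds (1970), and Wolsey (1989) relates flow covers to submodularity. Our contribution is to combine these tools into a direct proof, which we have not seen elsewhere.

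Section 2 proves the theorem. Section 3, on which the proof does not depend, recovers the facet property and treats the constraints $y(N)=b$ and $y(N)\ge b$. We do not consider unequal capacities.

### Basic Properties

Let $k=\lceil b/a\rceil$ and $\lambda=ak-b$, so that $0\le\lambda<a$. For $t\ge0$ define

$$f(t)=\min\{\,at,\ \ b-(a-\lambda)(k-t),\ \ b\,\}. \tag{1}$$

The three lines have slopes $a\ge a-\lambda>0$. The middle one meets the first at $t=k-1$ and the last at $t=k$. Hence $f$ equals the first on $[0,k-1]$, the middle one on $[k-1,k]$, and the last on $[k,\infty)$. In particular, $f$ is affine between consecutive integers, its slopes lie in $[0,a]$, and $f(t)=\min\{at,b\}$ for integer $t$.

The set $P$ is closed. Indeed, $y_i\le b\le ak$ on $S$, so lowering to $k$ any $x_i$ that exceeds $k$ keeps a point in $S$. Thus $P$ is the sum of the convex hull of the compact set $\{(y,x)\in S: x_i\le k \text{ for all } i\}$ and the cone generated by the vectors $(0,e_i)$ with $v_i=\infty$.

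**Example.** Let $a=4$, $b=10$ and $v=(2,1,\infty)$. Then $k=3$, $\lambda=2$ and $f(t)=\min\{4t,\,4+2t,\,10\}$. □

## 2 The Convex Hull

**Theorem 1** (Klabjan and Nemhauser). *$P$ is the set of all $(y,x)\in\mathbb R^{2n}_+$ that satisfy*

$$y(N)\le b,\qquad y\le ax,\qquad x\le v, \tag{2}$$

$$y(C)\le b-(a-\lambda)\bigl(k-x(C)\bigr)\qquad\text{for all } C\subseteq N \text{ with } v(C)\ge k. \tag{3}$$

We first describe the rounding. Given a real vector $x$ with $0\le x\le v$, let $s_0=0$ and $s_j=x_1+\dots+x_j$. Draw $\theta$ uniformly from $[0,1)$, put $T_j=\lfloor s_j+\theta\rfloor$ for $j=0,\dots,n$, and define

$$X_j=T_j-T_{j-1},\qquad Y_j=f(T_j)-f(T_{j-1}),\qquad j\in N.$$

**Lemma 1.** *For every $\theta$ we have $(Y,X)\in S$. Moreover, $\mathbb E X=x$ and $\mathbb E(Y_1+\dots+Y_j)=f(s_j)$ for all $j\in N$.*

*Proof.* The vector $X$ is integral. Since $s_{j-1}\le s_j\le s_{j-1}+v_j$ and $v_j$ is an integer or $\infty$, we have $0\le X_j\le v_j$. The slopes of $f$ lie in $[0,a]$, so $0\le Y_j\le aX_j$. As $T_0=0$, the sum $Y_1+\dots+Y_j$ telescopes to $f(T_j)\le b$. Hence $(Y,X)\in S$.

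The variable $T_j$ equals $\lfloor s_j\rfloor+1$ with probability $s_j-\lfloor s_j\rfloor$, and equals $\lfloor s_j\rfloor$ otherwise. So $\mathbb E T_j=s_j$, which gives $\mathbb EX=x$. Since $f$ is affine between these two integers, $\mathbb E f(T_j)=f(s_j)$. □

*Proof of Theorem 1.* A point of $S$ satisfies $y(C)\le\min\{ax(C),b\}=f(x(C))$, and this implies (3). Therefore (2) and (3) are valid for $P$.

Conversely, let $(y,x)\ge0$ satisfy (2) and (3). Then

$$y(C)\le f(x(C))\qquad\text{for all } C\subseteq N. \tag{4}$$

Indeed, (2) gives $y(C)\le ax(C)$ and $y(C)\le b$. If $v(C)\ge k$, then (3) gives the remaining bound in (1). Otherwise $x(C)\le k-1$, and then $f(x(C))=ax(C)$.

Since $P$ is closed and convex, it suffices to show that $(y,x)$ satisfies every inequality $my\le u_0+ux$ that is valid for $S$. We may assume $m\ge0$. Replacing a negative $m_i$ by $0$ strengthens the inequality, and preserves its validity because setting $y_i=0$ keeps a point in $S$.

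Number the indices so that $m_1\ge\dots\ge m_n\ge m_{n+1}:=0$, and round $x$ in this order. Summation by parts, (4) and Lemma 1 give

$$
\begin{aligned}
my&=\sum_{j=1}^n(m_j-m_{j+1})(y_1+\dots+y_j)\\
&\le\sum_{j=1}^n(m_j-m_{j+1})f(s_j)
\;=\;\mathbb E(mY)\;\le\;\mathbb E(u_0+uX)\;=\;u_0+ux. \qquad\square
\end{aligned}
$$

**Example (continued).** The inequalities (3) are $y(C)\le4+2x(C)$ for $C=\{1,2\}$ and for the four sets that contain $3$. For $x=(\frac32,1,\frac34)$ we have $(s_1,s_2,s_3)=(\frac32,\frac52,\frac{13}4)$, and the rounding has three outcomes.

| $\theta$ | $X$ | $Y$ |
|---|---|---|
| $[0,\frac12)$ | $(1,1,1)$ | $(4,4,2)$ |
| $[\frac12,\frac34)$ | $(2,1,0)$ | $(8,2,0)$ |
| $[\frac34,1)$ | $(2,1,1)$ | $(8,2,0)$ |

The mean of $X$ is $x$. The mean of $Y$ is $(6,3,1)$, whose partial sums $6,9,10$ are $f(s_1),f(s_2),f(s_3)$. □

## 3 Extensions

### 3.1 Facets

Klabjan and Nemhauser work under the assumptions that $a\le b$ and that $a$ does not divide $b$, which Theorem 1 does not need. Under these assumptions they also show, in their Proposition 9, that the inequalities (3) define facets. This follows quickly from Theorem 1.

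**Proposition 1.** *If $a<b$ and $a$ does not divide $b$, then every inequality (3) is facet-defining for $P$.*

*Proof.* Here $k\ge2$ and $\lambda>0$. Inequality (3) can be written as

$$\sum_{i\in C}\bigl(y_i-(a-\lambda)x_i\bigr)\le(k-1)\lambda. \tag{5}$$

Fix $C$ with $v(C)\ge k$. For $i\in C$ choose $0<x_i<v_i$ with $x(C)=k-\frac12$, and put $y_i=\rho x_i$, where

$$\rho=a-\lambda+\frac{(k-1)\lambda}{k-\frac12}\in(a-\lambda,\,a).$$

For $i\notin C$ put $x_i=\frac12$ and $y_i=(a-\lambda)/(4n)$.

This point is positive and satisfies (2) strictly, since $y(C)=b-(a-\lambda)/2$. It satisfies (5) with equality for $C$. The term $y_i-(a-\lambda)x_i$ is positive for $i\in C$ and negative for $i\notin C$, so (5) is strict for every other set. By Theorem 1, $P$ contains a neighborhood of this point within the hyperplane of (5). The origin lies in $P$ and off the hyperplane, so the face is a facet. □

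### 3.2 Equality and Demand Constraints

Let $S_=$ and $S_\ge$ be obtained from $S$ by replacing $y(N)\le b$ with $y(N)=b$ and $y(N)\ge b$, respectively. Let $P_=$ and $P_\ge$ be their convex hulls. Because $y(N)\le b$ is valid for $S$, a convex combination of points of $S$ has $y(N)=b$ only if all its points of positive weight do. This gives Corollary 5 of Klabjan and Nemhauser.

**Corollary 1.** *$P_=$ is the set of all $(y,x)\in\mathbb R^{2n}_+$ that satisfy (2), (3) and $y(N)=b$.*

They leave the description of $P_\ge$ open. We derive it as a second application of Lemma 1. We claim no priority for the statement, since Wolsey and Yaman (2021) treat closely related sets.

**Theorem 2.** *$P_\ge$ is the set of all $(y,x)\in\mathbb R^{2n}_+$ that satisfy $y(N)\ge b$, $y\le ax$, $x\le v$ and*

$$y(N\setminus C)\ge(a-\lambda)\bigl(k-x(C)\bigr)\qquad\text{for all } C\subseteq N. \tag{6}$$

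*Proof.* The constraints $y(N)\ge b$ and $0\le y\le ax$ imply

$$y(N\setminus C)\ge b-\min\{ax(C),b\}.$$

For integer $x$ the right-hand side is $b-f(x(C))$, so (6) is valid by (1).

Conversely, let $(y,x)$ satisfy the constraints in the theorem. The last display, (6) and (1) give

$$y(N\setminus C)\ge b-f(x(C))\qquad\text{for all } C\subseteq N, \tag{7}$$

and (6) with $C=N$ gives $x(N)\ge k$.

By a theorem of Meyer (1974), the convex hull of those points of a rational polyhedron whose prescribed coordinates are integral is a polyhedron. So $P_\ge$ is closed, and it suffices to show that $(y,x)$ satisfies every inequality $my\le u_0+ux$ that is valid for $S_\ge$. Number the indices so that $m_1\ge\dots\ge m_n$, let $p$ be the number of positive entries of $m$, and round $x$ in this order. Since $s_n\ge k$, we have $T_n\ge k$ and $Y(N)=f(T_n)=b$.

Put $Y'_j=aX_j$ for $j\le p$ and $Y'_j=Y_j$ for $j>p$. Then $Y\le Y'\le aX$, so $(Y',X)\in S_\ge$. Let $d=\mathbb EY'-y$ and $D_j=d_j+\dots+d_n$. For $j\le p$ we have $d_j=ax_j-y_j\ge0$. For $j>p$, Lemma 1 and (7) give

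$$D_j=b-f(s_{j-1})-(y_j+\dots+y_n)\le0.$$

Summation by parts now yields

$$md=\sum_{j=1}^{p}m_jd_j+m_{p+1}D_{p+1}+\sum_{j=p+2}^{n}(m_j-m_{j-1})D_j\ \ge\ 0,$$

where the last two terms are absent if $p=n$. Therefore $my\le\mathbb E(mY')\le\mathbb E(u_0+uX)=u_0+ux$. □
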